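# A Divided Difference Method That Finds a Zero of a Complex Polynomial at a Rate Independent of the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations are needed to approach a solution when no good starting point is known. For a complex polynomial with zeros in the closed unit disc, we give a deterministic method that comes within $\varepsilon$ of some zero after $O(\log(1/\varepsilon))$ evaluations. The constant is explicit and large, and it is independent of the degree, the multiplicities and the separation of the zeros. Uniformly in the degree, this order is optimal among deterministic methods that evaluate the polynomial and its first derivative. If the $d$ zeros are simple and $s$-separated, the method brings any fixed member of the Behl–Martínez family to its fifth or sixth order phase in $O(\log(2d/s))$ steps. For any operator of norm at most one on a complex Banach space, it yields a spectral point, or an approximate eigenpair with residual at most $\varepsilon$, from $O(\log(1/\varepsilon))$ shifted linear equations.

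**Keywords:** global convergence; divided difference; polynomial zeros; Banach spaces; complex dynamics

## 1. Introduction

Consider the problem of approximating a solution of

$$F(x)=0. \tag{1}$$

Behl and Martínez [2] proposed for it the family

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\alpha F'(x_n)^{-1}(F(x_n)+F(y_n))-(1-\alpha)[y_n,x_n;F]^{-1}F(x_n),\\
x_{n+1}&=z_n-[y_n,z_n;F]^{-1}F(z_n),
\end{aligned} \tag{2}$$

where $[\cdot,\cdot;F]$ is a first order divided difference. The order is five in general and six for $\alpha=-1$. Argyros, Sharma, Argyros, Parhi and Sunanda [1] computed convergence balls for (2) under continuity conditions on $F'$ and the divided difference. They also used the dynamics on quadratic polynomials to select reliable values of $\alpha$.

Both parts of [1] lead to one question: what does it cost to reach a convergence ball? For polynomials of high degree the balls are small, the approach to them can be slow (Example 1), and attracting cycles can prevent it altogether (Proposition 1).

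McMullen [3] proved that no purely iterative rational algorithm is generally convergent in degree $d\ge4$. The known ways around this obstacle have the following costs.

- Newton's method finds all zeros from a universal set of starting points [4], in a number of steps polynomial in $d$ [5].
- Sumi's random relaxed Newton method [6] converges almost surely, with constants that depend on the polynomial.
- The cost of path lifting [7] is governed by the critical values of the polynomial.
- Renegar [8] obtains the dependence $\log\log(1/\varepsilon)$ on the accuracy, working from the coefficients at a cost polynomial in $d$.

The closest results concern polynomials given only through evaluations. Louis and Vempala [9] approximate the largest zero of a real-rooted polynomial with $O(\log d\,\log(1/\varepsilon))$ evaluations. Pan [10] approximates all complex zeros in a disc, at a cost that grows with their number. We know of no earlier worst-case bound independent of $d$, or even polylogarithmic in $d$, for finding one zero of an arbitrary complex polynomial.

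The purpose of this article is to show that the degree can be removed. Let $N(\varepsilon)$ be the least number of points at which a deterministic method must evaluate $F$ and $F'$ to come within $\varepsilon$ of some zero, for every monic nonconstant polynomial with zeros in the closed unit disc. The method is told the degree. We prove that, for $0<\varepsilon\le1$,

$$\tfrac18\log_2\tfrac1\varepsilon-1\;\le\;N(\varepsilon)\;\le\;3+15360\left\lceil5\log_2\tfrac{11}{\varepsilon}\right\rceil . \tag{3}$$

The method has computable error bounds, tolerates inexact values, and has a derivative free form. It compares absolute values, so McMullen's theorem does not apply to it. It gives no control over which zero is found.

The same method treats the nonlinear model $Au=\lambda u$, $\|u\|=1$, in any complex Banach space. Here Rayleigh quotient iteration can fail for nonsymmetric matrices [11], and the global guarantee for shifted QR in [12] has a cost that depends on the eigenvector condition number. Our bound concerns the residual of one eigenpair, and the number of linear equations it requires depends on neither dimension nor conditioning.

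The idea is to reverse the role of the continuity conditions in [1]. The divided differences of $F'/F$ satisfy a Hölder condition away from the zeros of $F$. We therefore search for triangles on which their Hölder quotient is large. A finite form of Liouville's theorem shows that a bounded number of evaluations always increases this quotient by a fixed factor.

Two ingredients are classical. Subdivision guided by contour integrals goes back to Weyl [13] and to Delves and Lyness [14]. The link between Liouville theorems and Hölder estimates is familiar from elliptic regularity [15]. Unlike the usual subdivision methods, ours never counts the zeros in a region or proves that a region contains none.

Section 2 gives the method and its convergence. Section 3 contains the dynamical results, including the lower bound in (3). Examples are given in Section 4.

## 2. Convergence

Let $Y$ be a complex Banach space, and let $g:\mathbb C\to Y$ be an arbitrary function. No continuity is assumed. Put $\omega=e^{2\pi i/3}$. For $c\in\mathbb C$ and $h\ne0$, the *triangle* $(c,h)$ has vertices $a_k=c+h\omega^k$, $k=0,1,2$. Define

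$$\Delta(c,h)=\frac13\sum_{k=0}^2\omega^kg(a_k)=h^2[a_0,a_1,a_2;g],\qquad M(c,h)=\frac{\|\Delta(c,h)\|}{|h|^{3/2}}, \tag{4}$$

where $[a_0,a_1,a_2;g]$ is the second divided difference. Thus $M$ is the Hölder quotient

$$M(c,h)=\frac{\|[a_0,a_1;g]-[a_1,a_2;g]\|}{\sqrt3\,|h|^{1/2}}.$$

We describe one step of the search from a triangle $(c,h)$. Replacing $g(w)$ by $g(c+hw)$ multiplies all corresponding quotients by the same factor. We may therefore take $(c,h)=(0,1)$, and we write $M=M(0,1)$.

Let $H$ be the hexagon with vertices $16e^{k\pi i/3}$. Divide it into equilateral *cells* of side $1/64$, whose vertices we call *nodes*. The points $1,\omega,\omega^2$ are nodes. Let $G:H\to Y$ be the continuous function that equals $g$ at the nodes and is real-affine on each cell. For a polygon $U$ made of cells, set

$$I(U)=\frac1\pi\iint_U\frac{\bar\partial G(w)}{w^3-1}\,dA,\qquad W(U)=\frac1\pi\iint_U\frac{dA}{|w^3-1|}.$$

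Let $P$ be the polynomial of degree at most two that interpolates $g$ at $1,\omega,\omega^2$. The function $G-P$ is Lipschitz and vanishes at these points, so $(G-P)/(w^3-1)$ is bounded. Applying Green's formula outside small discs about the three points, and shrinking the discs, gives

$$I(U)=\frac1{2\pi i}\oint_{\partial U}\frac{G(w)-P(w)}{w^3-1}\,dw. \tag{5}$$

Hence $I(U)$ is a linear combination of the values of $g$ at $1,\omega,\omega^2$ and at the nodes of $\partial U$. Its coefficients and the numbers $W(U)$ form a finite list of absolute constants.

The step is as follows.

**(S1)** Evaluate $g$ at the nodes of $\partial H$. If one of these nodes $w$ satisfies $M(0,w)\ge\sqrt2M$, return the triangle $(0,w)$.

**(S2)** Otherwise, cut $H$ into six equilateral triangles, and keep one for which $\|I\|/W$ is largest. Cut it into four by its midlines, and again keep a piece for which $\|I\|/W\,$ is largest. After ten such quadrisections a single cell remains. Return that cell.

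**Lemma 1.** *For every function $g$, the step uses at most $15360$ values of $g$ and returns a triangle $(c',h')$ with*

$$M(c',h')\ge\sqrt2\,M(c,h),\qquad |h'|\ge2^{-7}|h|. \tag{6}$$

**Proof.** Each side of $H$ consists of $1024$ cell edges. The boundary has $6\cdot1024$ nodes, and the six spokes add fewer than $6\cdot1024$. All the midlines together add fewer than $3(512+256+\cdots+1)<3\cdot1024$. By (5), no other values are needed. The total is at most $15\cdot1024=15360$.

The bound on $|h'|$ holds because a cell has circumradius $r=1/(64\sqrt3)>2^{-7}$. It remains to prove the first inequality in case (S2).

The coefficient of $w^2$ in $P$ is $\Delta(0,1)$. So (5) gives

$$I(H)=B-\Delta(0,1),\qquad B=\frac1{2\pi i}\oint_{\partial H}\frac{G(w)}{w^3-1}\,dw.$$

Substitute $\omega^kw$ for $w$ and average over $k$. This replaces $G$ in the last integral by

$$\Lambda(w)=\frac13\sum_{k=0}^2\omega^kG(\omega^kw).$$

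At a boundary node, $\Lambda(w)=\Delta(0,w)$, and $\Lambda$ is affine between consecutive boundary nodes. Since (S1) returned nothing,

$$\|\Lambda\|\le16^{3/2}\sqrt2M=64\sqrt2M\quad\text{on }\partial H.$$

On $\partial H$ we have $|w|\ge8\sqrt3$, so $|w^3-1|^{-1}\le1.001|w|^{-3}$. Moreover,

$$\oint_{\partial H}\frac{|dw|}{|w|^3}=6\int_{-8}^{8}\frac{dt}{(192+t^2)^{3/2}}=\frac1{32}.$$

Therefore $\|B\|\le1.001\sqrt2M/\pi\le0.46M$, and

$$\|I(H)\|\ge0.54M. \tag{7}$$

The mean of $|w^3-1|^{-2}$ on the circle $|w|=t\neq1$ is $|1-t^6|^{-1}$. By the Cauchy–Schwarz inequality,

$$W(H)\le\int_0^\infty\frac{2t\,dt}{|1-t^6|^{1/2}}=\tfrac13\mathrm B\!\left(\tfrac13,\tfrac12\right)+\tfrac13\mathrm B\!\left(\tfrac16,\tfrac12\right)=3.83\ldots<4, \tag{8}$$

where $\mathrm B$ is Euler's beta function.

Both $I$ and $W$ are additive, so the ratio $\|I\|/W$ never decreases during (S2). By (7) and (8), it is at least $0.135M$ on the final cell $(c',h')$.

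On that cell write $G(w)=b_0+b_1w+b_2\bar w$. Then $\bar\partial G=b_2$, so $\|I\|\le\|b_2\|W$ and $\|b_2\|\ge0.135M$. Formula (4) gives $\Delta(c',h')=b_2\overline{h'}$. Since $r^{-1/2}>10.5$, we conclude that

$$M(c',h')=\|b_2\|\,r^{-1/2}\ge1.4175M\ge\sqrt2M.\qquad\square$$

We apply the search under either of the following hypotheses.

**(H₁)** $F$ is a complex polynomial of degree $d\ge1$, with zeros $\zeta_1,\dots,\zeta_d$ counted with multiplicity. We take $Y=\mathbb C$, $Z=\{\zeta_1,\dots,\zeta_d\}$ and

$$g(z)=\frac{F'(z)}{d\,F(z)}=\frac1d\sum_{j=1}^d\frac1{z-\zeta_j}.$$

We write $\delta(z)=\operatorname{dist}(z,Z)$.

**(H₂)** $A$ is a bounded linear operator on $Y$, and $v$ is a unit vector. For each $z$, the vector $g(z)$ is some solution of $(zI-A)g(z)=v$. The set $Z$ consists of those $z$ for which there is no solution, so it lies in the spectrum of $A$.

If a value of $g$ is requested at a point of $Z$, we stop, having found an exact zero or spectral point. The estimates below refer to the steps before this happens. To apply Lemma 1, extend $g$ arbitrarily to $Z$.

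Starting from $(c_0,h_0)$, let $(c_n,h_n)$ be the successive triangles, and put

$$\rho_n=M(c_n,h_n)^{-2/5}.$$

If $|h_n|<\rho_n$, let $\xi_n=c_n$. Otherwise, let $\xi_n$ be a vertex at which $\|g\|$ is largest.

**Theorem 1.** *Suppose that $M(c_0,h_0)>0$. Then $n$ steps use at most $3+15360n$ values of $g$, and*

$$\rho_n\le2^{-n/5}\rho_0. \tag{9}$$

*Furthermore:*

*(a) Under (H₁), $\delta(\xi_n)\le2^{1/3}\rho_n$.*

*(b) Under (H₂), the values of $g$ at the vertices of $(c_n,h_n)$ yield a vertex $\lambda$ and a vector $u\ne0$ with $\|Au-\lambda u\|\le\rho_n\|u\|$.*

*(c) Suppose that all $|\zeta_j|\le1$ in (H₁), or that $\|A\|\le1$ in (H₂). Then $M(5,1)\ge1/217$. With the start $(c_0,h_0)=(5,1)$, the distance in (a) and the relative residual in (b) are at most $11\cdot2^{-n/5}$.*

**Proof.** The count and (9) follow from Lemma 1. Drop the index $n$, and write $D=[a_0,a_1,a_2;g]$. By (4),

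$$\|\Delta\|=\rho^{-5/2}|h|^{3/2},\qquad\|D\|=\rho^{-5/2}|h|^{-1/2}.$$

Since $\max_k\|g(a_k)\|\ge\|\Delta\|$, we obtain

$$|h|\ge\rho\ \Longrightarrow\ \|g(\xi)\|\ge\rho^{-1},\qquad\quad|h|<\rho\ \Longrightarrow\ \|D\|>\rho^{-3}. \tag{10}$$

(a) Under (H₁),

$$|g(z)|\le\frac1{\delta(z)},\qquad D=\frac1d\sum_j\frac1{\prod_k(a_k-\zeta_j)}=\frac1d\sum_j\frac1{(c-\zeta_j)^3+h^3}. \tag{11}$$

In the first case of (10), $\delta(\xi)\le\rho$. In the second, some zero satisfies $|(c-\zeta_j)^3+h^3|<\rho^3$, and so $|c-\zeta_j|^3<2\rho^3$.

(b) In the first case of (10), take $\lambda=\xi$ and $u=g(\xi)$. For the second case, take divided differences of the identity $(zI-A)g(z)=v$:

$$\begin{aligned}
(a_0I-A)D&=-[a_1,a_2;g],\\
(a_1I-A)[a_1,a_2;g]&=-g(a_2),\\
(a_2I-A)g(a_2)&=v.
\end{aligned} \tag{12}$$

The vectors $D$, $[a_1,a_2;g]$ and $g(a_2)$ are nonzero because $v\ne0$. Their relative residuals at $a_0,a_1,a_2$, respectively, have product $1/\|D\|<\rho^3$. One of the three is therefore less than $\rho$.

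(c) If $|\zeta|\le1$, then $(5-\zeta)^3+1$ lies in the closed disc with centre $125$ and radius $92$. Its reciprocal has real part at least $1/217$, so (11) gives $|D|\ge1/217$. If $\|A\|\le1$, then (12) gives $((5I-A)^3+I)D=v$, and again $\|D\|\ge1/217$. Finally, $2^{1/3}\,217^{2/5}<11$. $\square$

This proves the upper bound in (3). Since Lemma 1 holds for every function, it also applies to inexact values of $g$. The next result shows that $O(\log(1/\varepsilon))$ correct digits suffice, and that no accuracy at all is needed near the zeros.

**Theorem 2.** *Assume (H₁) with all $|\zeta_j|\le1$. Let $0<\varepsilon\le1$ and $\eta=2^{-50}\varepsilon^9$. Let $\tilde g:\mathbb C\to\mathbb C$ satisfy $|\tilde g(z)-g(z)|\le\eta$ whenever $\delta(z)>\varepsilon$. Run the search on $\tilde g$ from $(5,1)$, testing each triangle as follows.*

*(i) If some vertex has $|\tilde g(a_k)|\ge2/\varepsilon$, stop and return that vertex.*

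*(ii) Otherwise, if $|[a_0,a_1,a_2;\tilde g]|\ge2/\varepsilon^3$, stop and return the centre.*

*Then the search stops within $19+5\log_2(1/\varepsilon)$ steps, and its output is within $2\varepsilon$ of a zero.*

**Proof.** We mark quantities formed from $\tilde g$ with a tilde. Initially $\tilde M\ge1/217-\eta\ge2^{-8}$, so $\tilde M\ge2^{n/2-8}$ after $n$ steps. If neither test applies, then

$$\tilde M=|\tilde\Delta|^{1/4}|\tilde D|^{3/4}<2\varepsilon^{-5/2}.$$

This gives the bound on the number of steps.

At such a triangle we also have $|h|^{1/2}=\tilde M/|\tilde D|>2^{-9}\varepsilon^3$. By (6), the triangle at which we stop has $|h|\ge2^{-25}\varepsilon^6$. Hence $\eta/|h|^2\le\varepsilon^{-3}$ there.

In case (i), $\delta(a_k)>\varepsilon$ would imply $|\tilde g(a_k)|<1/\varepsilon+\eta\le2/\varepsilon$, a contradiction.

In case (ii), $|h|^2=|\tilde\Delta|/|\tilde D|<\varepsilon^2$. If all three vertices had $\delta(a_k)>\varepsilon$, then (11) would give $|\tilde D|<\varepsilon^{-3}+\eta/|h|^2\le2\varepsilon^{-3}$, again a contradiction. So the centre is within $2\varepsilon$ of a zero. $\square$

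**Remark 1.** Theorem 2 gives a derivative free method. Take

$$\tilde g(z)=\frac{[z,z+\theta;F]}{d\,F(z)},\qquad\theta=\frac{\eta\varepsilon^2}{d},$$

with arbitrary values on $Z$. Suppose that $\delta(z)>\varepsilon$, and put $a=d\theta/\varepsilon\le1$. Expanding $F(z+\theta)/F(z)=\prod_j(1+\theta/(z-\zeta_j))$ gives

$$|\tilde g(z)-g(z)|\le\frac{e^a-1-a}{d\theta}\le\frac{a^2}{d\theta}=\eta.$$

We now combine the exact search with the family (2). For scalar $F$, one step of (2) is the map $\Psi_\alpha$ given by

$$y=x-\frac{F(x)}{F'(x)},\quad t=\frac{F(y)}{F(x)},\quad z=y-\frac{F(y)}{F'(x)}\,\frac{1-\alpha t}{1-t},\quad\Psi_\alpha(x)=y-\frac{F(y)}{[y,z;F]}, \tag{13}$$

with $[y,y;F]=F'(y)$. Start the search at $(5,1)$, set $x_0=\xi_0$, and let

$$x_{n+1}=\text{whichever of }\ \xi_{n+1}\ \text{ and }\ \Psi_\alpha(x_n)\ \text{ has the larger }|g|. \tag{14}$$

Ties are broken arbitrarily, and $\xi_{n+1}$ is taken if (13) is undefined. Each step still uses a bounded number of evaluations.

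**Theorem 3.** *Fix $\alpha\in\mathbb C$. Let $p=6$ if $\alpha=-1$, and $p=5$ otherwise. Assume (H₁) with $d\ge2$, and suppose that the zeros are simple, lie in the closed unit disc, and have mutual distances at least $s>0$. There is a constant $C$, depending only on $\alpha$, such that for $n\ge n_0=\lceil5\log_2(Cd^2/s)\rceil$,*

$$\delta(x_{n+1})\le C\,(d/s)^{p-1}\delta(x_n)^p,\qquad\delta(x_n)\le\frac1{|g(x_n)|}\le2^{\,1-p^{\,n-n_0}}. \tag{15}$$

*Thus (14), which does not use $s$, certifies accuracy $\varepsilon\le1$ after $O_\alpha(\log(2d/s)+\log\log(4/\varepsilon))$ evaluations.*

**Proof.** Put $e(x)=d\,\delta(x)/s$ and $Q(x)=1/(s|g(x)|)$. By (11), $e\le dQ$. If $e(x)\le1/4$, the zeros other than the nearest contribute at most $2d/s\le1/(2\delta(x))$ in modulus to $F'(x)/F(x)$. Consequently,

$$\tfrac23e(x)\le Q(x)\le2e(x)\qquad\text{if }e(x)\le\tfrac14. \tag{16}$$

Next we obtain the local order with uniform constants. The map (13) commutes with affine changes of variable and is unchanged when $F$ is multiplied by a constant. Move a zero to the origin, take $s/d$ as the unit of length, and normalize $F'(0)=1$. Then $F(x)=x\phi(x)$, where

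$$\phi(x)=1+\gamma x+\cdots,\qquad|\phi(x)|\le e^{|x|}.$$

By Cauchy's estimates, the following expansions hold with constants depending only on $\alpha$:

$$y=O(x^2),\qquad t=\gamma x+O(x^2),\qquad\frac{F(y)}{F'(x)}=y\,(1-2\gamma x+O(x^2)).$$

Substitution in (13) gives

$$z=y\big((1+\alpha)\gamma x+O(x^2)\big),\qquad\Psi_\alpha(x)=yz\,\frac{[y,z;\phi]}{[y,z;F]}=O(x^p).$$

So there are $r_0\in(0,1/4]$ and $K\ge1$, depending only on $\alpha$, such that $0<e(x)\le r_0$ implies that $\Psi_\alpha(x)$ is defined and

$$e(\Psi_\alpha(x))\le Ke(x)^p\le\tfrac14.$$

Let $K_1=2K(3/2)^p$ and $\kappa=\min\{r_0,1/(2K_1)\}$. If $Q(x_n)\le\kappa/d$, then $e(x_n)\le r_0$. By (14) and (16),

$$Q(x_{n+1})\le Q(\Psi_\alpha(x_n))\le2Ke(x_n)^p\le K_1Q(x_n)^p\le Q(x_n). \tag{17}$$

The condition $Q(x_n)\le\kappa/d$ therefore persists.

Take $C=\max\{22/\kappa,\,3K\}$. Theorem 1 gives $e(\xi_{n_0})\le\kappa/(2d)$. Hence $Q(x_{n_0})\le Q(\xi_{n_0})\le\kappa/d$.

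For $n\ge n_0$, estimates (16) and (17) yield $e(x_{n+1})\le3Ke(x_n)^p$, which is the first part of (15). Also, $V_n=K_1Q(x_n)$ satisfies $V_{n_0}\le1/2$ and $V_{n+1}\le V_n^p$. Since $s\le2$, the second part follows. $\square$

## 3. Dynamical Analysis and Optimality

### 3.1. A Cycle Shared by the Members of the Family (2)

Good behaviour on quadratic polynomials does not remove the need for a global phase. A standard example for Newton's method traps all members of (2) but one.

**Proposition 1.** *Let $F(x)=x^4-6x^2-11$. For every $\alpha\ne1$, the set $\{1,-1\}$ is a superattracting cycle of the rational map $\Psi_\alpha$.*

**Proof.** We have $F(\pm1)=-16$, $F'(\pm1)=\mp8$ and $F''(\pm1)=0$. For $x=1+w$, it follows that $y=-1+O(w^2)$ and $1-t=w/2+O(w^2)$. When $\alpha\ne1$, the point $z$ in (13) therefore has a simple pole at $w=0$. Since $[y,z;F]$ is a monic cubic in $z$, we get

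$$\Psi_\alpha(1+w)=y+O(w^3)=-1+O(w^2).$$

The map $\Psi_\alpha$ is odd, which completes the proof. $\square$

### 3.2. A Lower Bound for All Deterministic Methods

A deterministic method receives the degree and chooses points one at a time. At each point it learns the exact values of $F$ and $F'$. Its choices and its output may depend in any way on the earlier answers. This model includes (2) with any deterministic rule for choosing $\alpha$ or for restarting.

We construct a hard polynomial by composing quadratic rational maps, each of which sends the latest evaluation point to infinity.

**Theorem 4.** *Let $d=2^m$ with $m\ge1$. For every deterministic method that uses fewer than $m$ points, there is a monic polynomial of degree $d$ with the following properties. Its zeros are simple, lie in the closed unit disc, and have mutual distances at least $d^{-8}$. The output of the method is at distance at least $d^{-8}$ from every zero.*

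**Proof.** We may assume that the method uses exactly $m-1$ points $b_1,\dots,b_{m-1}$. Denote its output by $b_m$.

*Construction.* Start with $p_0(z)=z$ and $q_0(z)=1$. Suppose that $p_{j-1}$ and $q_{j-1}$ have no common zero, and that the method has chosen $b_j$. Let $(\sigma,\tau)$ be a multiple of $(p_{j-1}(b_j),q_{j-1}(b_j))$ with $\max\{|\sigma|,|\tau|\}=1$. Choose a sign for which $|4\sigma^2\pm\tau^2|\ge1$, and set

$$p_j=p_{j-1}^2\pm\tfrac14q_{j-1}^2,\qquad q_j=\tfrac1{16}\,q_{j-1}(\tau p_{j-1}-\sigma q_{j-1}). \tag{18}$$

Then $p_j$ is monic of degree $2^j$, and $\deg q_j<2^j$. The two polynomials have no common zero, because $4\sigma^2\pm\tau^2\ne0$. Moreover, $q_j$ vanishes at $b_1,\dots,b_j$.

Put $F_j=p_j^{\,d/2^j}$. For $j<m$, answer the request at $b_j$ with $F_j(b_j)$ and $F_j'(b_j)$. By (18), $p_{j+1}-p_j^2$ vanishes to order at least two at each of $b_1,\dots,b_j$. Thus $F_{j+1}$ reproduces all the earlier answers. Applied to $F=F_m=p_m$, the method therefore outputs $b_m$.

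*The quadratic maps.* The functions $R_j=p_j/q_j$ satisfy $R_j=\Phi_j\circ R_{j-1}$, where

$$\Phi_j(w)=\frac{4(4w^2\pm1)}{\ell(w)},\qquad\ell(w)=\tau w-\sigma.$$

Suppose that $|\Phi_j(w)|\le1$. Then $w$ is finite and $4|4w^2\pm1|\le|\ell(w)|\le|w|+1$. This forces

$$\tfrac25\le|w|\le\tfrac35. \tag{19}$$

The identity

$$4\sigma^2\pm\tau^2=\tau^2(4w^2\pm1)-4(\tau w+\sigma)\ell(w)$$

now gives $1\le7|\ell(w)|$. Therefore

$$|\Phi_j'(w)|=\frac{|32w-\tau\Phi_j(w)|}{|\ell(w)|}<2^8. \tag{20}$$

For $|\nu|\le1$, the two solutions $w,w'$ of $\Phi_j(w)=\nu$ have sum $\nu\tau/16$. By (19),

$$|w-w'|\ge\tfrac45-\tfrac1{16}>\tfrac12. \tag{21}$$

*Conclusion.* By (19) and (21), $R_m$ has $2^m$ distinct zeros in the unit disc. These are the zeros of $F$.

On the set $E=\{z:|R_m(z)|\le1\}$, estimates (19) and (20) give $|R_j|\le1$ and $|R_j'|\le2^{8j}$ for all $j\le m$. It follows that any segment of length less than $2^{-8m}=d^{-8}$ starting at a zero of $F$ stays in $E$. Since $b_m$ is a pole of $R_m$, its distance from every zero is at least $d^{-8}$.

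Finally, let $\zeta,\zeta'$ be zeros with $|\zeta-\zeta'|<d^{-8}$. Then $|R_j(\zeta)-R_j(\zeta')|<1/2$ for $j<m$. Starting from $R_m(\zeta)=R_m(\zeta')$ and applying (21) repeatedly, we obtain $R_0(\zeta)=R_0(\zeta')$, that is, $\zeta=\zeta'$. $\square$

Theorem 4 shows that $N(\varepsilon)\ge m$ whenever $\varepsilon<2^{-8m}$. This proves the lower bound in (3). Taking $s=d^{-8}$ and $\varepsilon=d^{-8}/2$, it also shows that the logarithmic term in Theorem 3 cannot be replaced by $o(\log(d/s))$.

## 4. Numerical Examples

The figures below are evaluations of formulas and proved bounds. They are not results of computer runs, and we have not tried to optimize the constant $15360$.

**Example 1.** Let $F(x)=(x-\zeta)^d$ with $|\zeta|\le1$. By (13),

$$\Psi_\alpha(x)-\zeta=(1-k_d/d)(x-\zeta),$$

where $k_d$ does not depend on $x$. For the parameters in Table 1, as $d\to\infty$,

$$k_d\to k=1+\frac{b}{1-e^{-b}},\qquad b=\frac{1-\alpha/e}{e-1}.$$

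Each step of (2) uses four evaluations, so one binary digit costs about $4d\ln2/k$ evaluations. The table lists the four members identified as stable in [1].

**Table 1.** Asymptotic cost of (2) in Example 1.

| | $\alpha=-1$ | $\alpha=-0.5$ | $\alpha=0$ | $\alpha=1$ |
|---|---|---|---|---|
| $k$ | 2.450 | 2.384 | 2.319 | 2.195 |
| Evaluations per binary digit | $1.13d$ | $1.16d$ | $1.20d$ | $1.26d$ |

The error bound of Theorem 1 gains one binary digit every five steps. These steps use at most $153{,}600$ evaluations of $F$ or $F'$, for every polynomial. This is below all the entries of the last row once $d$ exceeds about $1.4\times10^5$.

**Example 2.** Let $P_0(z)=z$ and $P_{j+1}(z)=P_j(z)^2+\beta_jz+\gamma_j$, where $|\beta_j|,|\gamma_j|\le1$. By induction, $|P_j(z)|\ge|z|$ for $|z|\ge3$. So $F(z)=P_m(3z)$ has degree $2^m$, and its zeros lie in the unit disc.

The recurrence evaluates $F$ and $F'$ in $O(m)$ arithmetic operations. Theorem 1 therefore finds a zero to accuracy $\varepsilon$ with $O(m\log(1/\varepsilon))$ exact arithmetic operations and comparisons. The same reasoning applies to any nonconstant polynomial of known degree, with zeros in the unit disc, that is computed by $O(m)$ additions and multiplications.

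**Example 3.** Let $Y$ be the complex space $C[0,1]$, and let

$$(Au)(t)=\int_0^1\mathcal K(t,\tau)u(\tau)\,d\tau,$$

where $\mathcal K$ is continuous and $|\mathcal K|\le1$. No symmetry of the kernel is assumed. Take $v\equiv1$. Each value of $g$ is then the solution of one linear integral equation with this right-hand side. After $\lceil5\log_2(11/\varepsilon)\rceil$ steps, the search has either met a point of the spectrum or produced $\lambda$ and $u\ne0$ with $\|Au-\lambda u\|_\infty\le\varepsilon\|u\|_\infty$.

## References

1. Argyros, I.K.; Sharma, D.; Argyros, C.I.; Parhi, S.K.; Sunanda, S.K. A family of fifth and sixth convergence order methods for nonlinear models. *Symmetry* **2021**, *13*, 715.
2. Behl, R.; Martínez, E. A new higher-order and efficient family of iterative techniques for nonlinear models. *Complexity* **2020**, *2020*, 1706841.
3. McMullen, C. Families of rational maps and iterative root-finding algorithms. *Ann. Math.* **1987**, *125*, 467–493.
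4. Hubbard, J.; Schleicher, D.; Sutherland, S. How to find all roots of complex polynomials by Newton's method. *Invent. Math.* **2001**, *146*, 1–33.
5. Schleicher, D. On the efficient global dynamics of Newton's method for complex polynomials. arXiv:1108.5773.
6. Sumi, H. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. arXiv:1608.05230.
7. Kim, M.-H.; Martens, M.; Sutherland, S. Geometry of polynomials and root-finding via path-lifting. *Nonlinearity* **2018**, *31*, 414.
8. Renegar, J. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complex.* **1987**, *3*, 90–113.
9. Louis, A.; Vempala, S.S. Accelerated Newton iteration for roots of black box polynomials. In *Proceedings of the 57th IEEE Symposium on Foundations of Computer Science*, 2016.
10. Pan, V.Y. Nearly optimal black box polynomial root-finders. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 2024.
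11. Batterson, S.; Smillie, J. Rayleigh quotient iteration for nonsymmetric matrices. *Math. Comp.* **1990**, *55*, 169–178.
12. Banks, J.; Garza-Vargas, J.; Srivastava, N. Global convergence of Hessenberg shifted QR I. arXiv:2111.07976.
13. Weyl, H. Randbemerkungen zu Hauptproblemen der Mathematik. *Math. Z.* **1924**, *20*, 131–150.
14. Delves, L.M.; Lyness, J.N. A numerical method for locating the zeros of an analytic function. *Math. Comp.* **1967**, *21*, 543–560.
15. Simon, L. Schauder estimates by scaling. *Calc. Var. Partial Differ. Equ.* **1997**, *5*, 391–407.
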